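# One Sequence of Centres for Every Target, Loss and Parameter in Coefficient Regularized Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $K$-functional of the $l_2$ coefficient regularized classifier has been estimated with centres chosen from the unknown target. We show that, for a bounded kernel, one sequence of centres chosen without the labels does equally well for all targets, losses, regularization parameters and sample sizes. No logarithm is lost and the penalty is not enlarged. Independent random centres do not achieve this. If boundedness is weakened to a $p$-th moment condition, the best order changes from $m^{-1/2}$ to $m^{-p/(2p+2)}$. The main tool is a Kadison–Singer theorem which attains the optimal order on many scales simultaneously.

**Key–Words:** Coefficient regularization, choice of centres, $K$-functional, Maurey's lemma, Kadison–Singer problem, learning rates.

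## 1 Introduction

This paper studies how much one must know in order to choose the centres of a coefficient regularized classifier.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\{-1,1\}$, with marginal $\rho_X$, regression function $f_\rho$ and Bayes rule $f_c=\mathrm{sgn}(f_\rho)$. The misclassification error is denoted by $\Re$, and norms of functions are taken in $L^2(\rho_X)$. A *normalized loss* is a convex function $V:\mathbb R\to[0,\infty)$ with $V'(0)<0$ whose smallest zero is $1$. We put $\mathcal E_V(f)=\int V(wf(x))\,d\rho$ and $\mathcal E_V^*=\inf_f\mathcal E_V(f)$.

Let $K$ be a Borel function on $X\times X$ with $0<k=\sup|K|<\infty$. It need not be symmetric or positive semi-definite. Write $K_y=K(\cdot,y)$. For a list of centres $\overline Y=(y_1,\dots,y_m)$, repetitions allowed, put $f_\alpha=\sum_j\alpha_jK_{y_j}$. Given independent samples $z=\{(x_i,w_i)\}_{i=1}^m$ from $\rho$, Sheng and Xiang [16] study the scheme

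$$f_z=f_{\alpha_z},\qquad \alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big[\frac1m\sum_{i=1}^mV(w_if_\alpha(x_i))+\lambda m\|\alpha\|_2^2\Big].\tag{1}$$

They bound its error through the $K$-functional

$$\mathcal K_V^{(\overline Y)}(\lambda)=\inf_\alpha\big(\mathcal E_V(f_\alpha)-\mathcal E_V^*+\lambda m\|\alpha\|_2^2\big).$$

With $L_K\varphi=\int K_y\varphi(y)\,d\rho_X(y)$, its counterpart for a continuum of centres is

$$\mathcal K_V(\lambda)=\inf_{\varphi}\big(\mathcal E_V(L_K\varphi)-\mathcal E_V^*+\lambda\|\varphi\|^2\big).$$

The explicit rates in [16] rest on a form of Maurey's lemma (see [4] and [16, Lemma 3.1]). For each $\varphi$ there are $\overline Y$ and $\alpha$ such that

$$m\|\alpha\|_2^2\le\|\varphi\|^2,\qquad \|L_K\varphi-f_\alpha\|\le \frac{Ck\|\varphi\|}{\sqrt m}.\tag{2}$$

Here and below, $C$ denotes an absolute constant which may change from line to line. The centres in (2) depend on $\varphi$, that is, on the function to be learned, whereas scheme (1) needs them in advance. We therefore ask: *can the same centres satisfy (2) for every $\varphi$?* Equivalently, can

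$$d(\overline Y)=\sup_{\|\varphi\|\le1}\ \min_{m\|\alpha\|_2^2\le1}\|L_K\varphi-f_\alpha\|$$

be made $O(k/\sqrt m)$?

Two lines of work come close. The first uses random centres. These handle a fixed target [15], and Bach [2] shows that they handle the whole ball at the price of a factor $\sqrt{\log m}$ in the error and a constant factor in the penalty. The underlying spectral estimate (see also [1]) compares

$$\Sigma=\int K_y\otimes K_y\,d\rho_X(y)\quad\text{and}\quad\Sigma_{\overline Y}=\frac1m\sum_{j=1}^mK_{y_j}\otimes K_{y_j}$$

relative to $\Sigma+\lambda I$.

The second line removes such logarithms by the Kadison–Singer theorem of Marcus, Spielman and Srivastava [13] or by barrier methods (see [7, 9, 12, 14]). There the normalization, in our setting the value of $\lambda$, is fixed before the points are chosen. For $k=1$, a relative error $\Delta\asymp(\lambda m)^{-1/2}$ at one $\lambda$ gives $d(\overline Y)\le\Delta+\sqrt{\Delta\lambda}$, which is at best of order $m^{-1/3}$. To reach (2) we remove the logarithm for all $\lambda$ at once. To our knowledge this has not been done before.

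Our main results are the following.

**Theorem 1.1.** *There is a sequence $y_1,y_2,\dots$ in $X$, depending only on $K$ and $\rho_X$, such that for every $m\ge1$ the centres $\overline Y_m=(y_1,\dots,y_m)$ have the following properties.*

*(i) For every $\varphi\in L^2(\rho_X)$ there is $\alpha\in\mathbb R^m$ satisfying (2).*

*(ii) For every $\alpha\in\mathbb R^m$ there is $\varphi$ with $\|\varphi\|^2\le m\|\alpha\|_2^2$ and $\|L_K\varphi-f_\alpha\|\le Ck\|\alpha\|_2$.*

Some knowledge of $\rho_X$ is necessary. Indeed, if $K(x,y)=1_{\{x=y\}}$ on $[0,1]$, any given sequence fails for a point mass which it avoids.

The same centres reproduce every $K$-functional. Put

$$B_V(\lambda)=\operatorname*{ess\,sup}_{|t|\le k\sqrt{V(0)/\lambda}}|V'(t)|,\qquad N(\lambda)=\max\Big\{1,\ \sup_y\langle K_y,(\Sigma+\lambda I)^{-1}K_y\rangle\Big\},$$

and note that $N(\lambda)\le\max\{1,k^2/\lambda\}$.

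**Theorem 1.2.** *The sequence of Theorem 1.1 can be chosen so that, for every $\rho$ with marginal $\rho_X$, every normalized loss $V$, every $\lambda>0$ and every $m$,*

$$\Big|\sqrt{\mathcal K_V^{(\overline Y_m)}(\lambda)}-\sqrt{\mathcal K_V(\lambda)}\Big|\le\frac{CkB_V(\lambda)}{\sqrt{\lambda m}}.\tag{3}$$

*For the least square loss $V_{ls}(t)=(1-t)^2$ it also satisfies*

$$\big|\mathcal K_{V_{ls}}^{(\overline Y_m)}(\lambda)-\mathcal K_{V_{ls}}(\lambda)\big|\le C\Big(\sqrt{\frac{N(\lambda)}m}+\frac{N(\lambda)}m\Big)\mathcal K_{V_{ls}}^{(\overline Y_m)}(\lambda).\tag{4}$$

The relative error in (4) has the best possible worst-case order, and independent sampling cannot prove Theorem 1.1.

**Theorem 1.3.** *Let $\rho_X$ be Lebesgue measure on $[0,1]$.*

*(i) For every $m$ there is a kernel with $k=2$ and the following property. For any $m$ centres $\overline Y$ and any $\lambda\in[1/m,1]$, some $\rho$ with marginal $\rho_X$ has*

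$$\mathcal K_{V_{ls}}^{(\overline Y)}(\lambda)\ge\Big(1+\frac1{6\sqrt{\lambda m}}\Big)\mathcal K_{V_{ls}}(\lambda)>0.$$

*(ii) There is a kernel with $k=1$ for which $m$ independent centres drawn from $\rho_X$ satisfy $d(\overline Y)\ge\frac15\sqrt{(\log m)/m}$ with probability tending to one.*

Finally we drop boundedness. For a Borel kernel with all $K_y\in L^2(\rho_X)$, let $k_p=(\int\|K_y\|^p\,d\rho_X(y))^{1/p}$ and $k_\infty=\sup_y\|K_y\|$.

**Theorem 1.4.** *Let $2\le p\le\infty$ and $\theta=m^{-p/(2p+2)}$, with $\theta=m^{-1/2}$ for $p=\infty$. If $k_p<\infty$, there are $m$ centres with $d(\overline Y)\le Ck_p\theta$. Conversely, for every $m$ there are $K$ and $\rho_X$ with $0<k_p<\infty$ for which any $m$ centres have $d(\overline Y)\ge k_p\theta/5$.*

*For a single $\varphi$, in contrast, suitable centres satisfy (2) with $\sqrt2\,k_2$ in place of $Ck$.*

Thus not knowing the target costs only a constant for bounded kernels, while it costs a power of $m$ under every finite moment condition. These are existence results, and we have not tried to make the constants small.

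## 2 The Halving Error

The centres will be obtained by repeatedly halving a large sample, as in [9, 14]. Each halving must be good for many families of vectors of very different sizes.

For one family, such a halving is provided by [13]. Kathuria [11] and Bansal [3] treat matrices of rank $r$, hence $r$ families, with a factor $\sqrt{\log 2r}$. Applied directly to the situation below, their bounds also lose a factor $(\max_l\delta_l/\min_l\delta_l)^{1/2}$. We need each family to receive the bound it would receive alone.

**Theorem 2.1.** *Let $n$ be even. For each $l$ in a finite set, let $v_{l1},\dots,v_{ln}$ be vectors in a real Hilbert space with $\sum_iv_{li}\otimes v_{li}\preceq I$ and $\|v_{li}\|\le\delta_l$, where $\delta_l>0$. Put $\Lambda=\max\{1,\sum_l\sqrt{\delta_l}\}$. Then there is $\sigma\in\{-1,1\}^n$ with $\sum_i\sigma_i=0$ and*

$$\Big\|\sum_{i=1}^n\sigma_i\,v_{li}\otimes v_{li}\Big\|\le630\,\Lambda\,\delta_l\qquad\text{for every }l.\tag{5}$$

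We use the variational method of Ezeunala and Jiang [8] and Kathuria [10, 11]. From those papers we take the concave reserve attached to each unfinished sign, the regularized resolvent, and the restriction to a subspace on which the feedback contracts.

Two changes make the method work on many scales. The reserve is a convex function of the leverage, tuned to each family. In addition, one family may give up a vector while the others retain it, which recalls the dropping of constraints in [5]. As a result, family $l$ uses only a fraction $O(\sqrt{\delta_l})$ of the available directions.

We may assume that all the spaces have finite positive dimension. A *barrier* is a pair $\beta=(l,s)$ with $s=\pm1$. When it is fixed, we omit the indices $\beta$ and $l$. Put

$$c=(128\Lambda)^2,\qquad\psi(\xi)=3-\xi^2,\qquad\omega(b)=c\,(b+b^2/\delta).$$

A *state* consists of $t\in\mathbb R$, a vector $\sigma\in[-1,1]^n$ with $\sum_i\sigma_i=0$, and for each barrier a vector $q\in\mathbb R^n$, subject to three conditions.

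(S1) $-1\le q_i\le s\sigma_i$ for all $i$, and $q_i=-1$ if $v_i=0$.

(S2) $M=t\delta I+\sum_iq_i\,v_i\otimes v_i$ is positive definite.

(S3) If $|\sigma_i|<1$ and $q_i>-1$, then, with $b_i=\langle v_i,M^{-1}v_i\rangle$,

$$g_i:=q_i+\psi(\sigma_i)\,\omega(b_i)-s\sigma_i\le0.$$

A pair $(\beta,i)$ to which (S3) applies is called *active*. By (S1) and (S2) for both values of $s$, every state satisfies

$$\Big\|\sum_i\sigma_i\,v_{li}\otimes v_{li}\Big\|<t\delta_l.\tag{6}$$

In particular $t>0$. For $\varepsilon>0$ define

$$J=t+\varepsilon\sum_\beta\operatorname{tr}M_\beta^{-1}+\varepsilon\sum_i(1-\sigma_i^2).$$

The proof of (5) uses three lemmas.

**Lemma 2.1.** *For small $\varepsilon$, the function $J$ attains its minimum over all states, and a minimizing state has $t\le630\Lambda$.*

*Proof.* Let $\gamma=\sqrt{6c}$. Take $t=2\gamma$, $\sigma=0$, and $q_i=-\min\{1,\gamma\delta\}$ whenever $v_i\ne0$. Then $M\succeq\gamma\delta I$, so $b_i\le\delta/\gamma$ and $3\omega(b_i)\le6c\delta/\gamma=\gamma\delta$. Hence this is a state. Since $2\gamma<630\Lambda$, it has $J\le630\Lambda$ for small $\varepsilon$.

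On the set of states with $J\le630\Lambda$, all variables are bounded and $M\succeq\varepsilon(630\Lambda)^{-1}I$. Condition (S3) passes to limits, because a pair which is active at a point is active near it. So this set is compact, and $J$ is continuous on it. $\square$

Fix such an $\varepsilon$ and a minimizing state. Let $F=\{i:|\sigma_i|<1\}$, and let $A_\beta\subset F$ be the set of indices active for $\beta$. We write $\psi_i,\omega_i,\psi_i',\omega_i',\omega_i''$ for the values at $\sigma_i$ and $b_i$.

We have $2\le\psi_i\le3$ and $|\psi_i'|\le2$. For $i\in A_\beta$, (S3) gives $\psi_i\omega_i\le2$. Together with the form of $\omega$, this yields

$$0<cb_i\le\omega_i\le1,\qquad b_i\le\sqrt{\delta/c},\qquad b_i\omega_i'\le2\omega_i,\qquad2\omega_i\omega_i''\le(\omega_i')^2.\tag{7}$$

Below, $e_j$ denotes a coordinate vector.

**Lemma 2.2.** *For each barrier there are numbers $\pi_i>0$ $(i\in A_\beta)$, a matrix $T$ with $I-T$ invertible, and a nonnegative quadratic form $P$ on $\mathbb R^{A_\beta}$ with the following properties.*

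*(i) With $\|u\|_*^2=\sum_i\pi_iu_i^2/\omega_i$, we have $P(u)\ge2\|Tu\|_*^2$ and $P(e_j)\le14\pi_jb_j$.*

*(ii) For $h\in\mathbb R^F$ define $a,\zeta\in\mathbb R^{A_\beta}$ by $a_i=(s-\psi_i'\omega_i)h_i$ and $\zeta=(I-T)^{-1}a$. If $\sum_ih_i=0$, then*

$$\sum_{j\in F}d_jh_j^2\le\sum_\beta P_\beta(\zeta_\beta),\qquad\text{where}\quad d_j=2\varepsilon+\sum_{\beta:\,j\in A_\beta}\pi_{\beta j}\,\omega_{\beta j}.\tag{8}$$

*Proof.* First vary only $t$ and the active $q_i$. A small variation gives a state as long as the active $g_i$ stay nonpositive. Each of them has $\partial g_i/\partial t<0$, so the Mangasarian–Fromovitz condition holds. Hence there are Karush–Kuhn–Tucker multipliers $\pi_{\beta i}\ge0$ for which

$$\mathcal L=J+\sum_\beta\sum_{i\in A_\beta}\pi_{\beta i}\,g_{\beta i}$$

is stationary in these variables.

For a fixed barrier and $i,j\in A_\beta$, put

$$T_{ij}=\psi_i\omega_i'\langle v_i,M^{-1}v_j\rangle^2,\qquad W=\varepsilon I+\sum_{i\in A_\beta}\pi_i\psi_i\omega_i'\,v_i\otimes v_i.$$

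The Jacobian of $g$ with respect to the active $q_j$ is $I-T$. Stationarity in $q_j$ reads

$$\pi_j=\varepsilon\|M^{-1}v_j\|^2+\sum_i\pi_iT_{ij}=\langle M^{-1}v_j,WM^{-1}v_j\rangle.\tag{9}$$

Thus $\pi_j>0$, and so $g_j=0$. By (9), the nonnegative matrix $T$ is a strict contraction for the norm $\sum_i\pi_i|u_i|$. Therefore $I-T$ is invertible.

For $u\in\mathbb R^{A_\beta}$ let $U=\sum_ju_j\,v_j\otimes v_j$, and define

$$Q(u)=2\operatorname{tr}(WM^{-1}UM^{-1}UM^{-1})\ge0,\qquad P(u)=Q(u)+2\|Tu\|_*^2.$$

By (9), $Q(e_j)=2\pi_jb_j$. The Cauchy–Schwarz inequality and (7) give $T_{ij}\le3\omega_i'b_ib_j\le6\omega_ib_j$. Hence

$$\|Te_j\|_*^2\le6b_j\sum_i\pi_iT_{ij}\le6\pi_jb_j,$$

which proves (i).

Now let $\sum_ih_i=0$. Keep $t$ and the inactive $q_i$ fixed, and replace $\sigma$ by $\sigma+\tau h$. By the implicit function theorem, the equations $g_i=0$ determine the active $q_i(\tau)$ smoothly. For small $|\tau|$ this is a curve of states. Differentiating $g_i=0$ gives $(I-T)\dot q=a$, so $\dot q=\zeta$ at $\tau=0$.

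Along the curve $J=\mathcal L$. Since $\nabla_q\mathcal L=0$ and $\sigma$ moves linearly, $J''(0)$ equals the Hessian of $\mathcal L$ in the direction $(h,\zeta)$. That is,

$$J''(0)=-2\varepsilon\|h\|_2^2+\sum_\beta\Big[Q(\zeta)+\sum_{i\in A_\beta}\pi_i\big(-2\omega_ih_i^2+2\psi_i'\omega_i'h_i\dot b_i+\psi_i\omega_i''\dot b_i^2\big)\Big].$$

Here $Q(\zeta)$ collects the terms containing the second derivative of $M^{-1}$.

Put $r=T\zeta$, so that $r_i=-\psi_i\omega_i'\dot b_i$. By $|\psi_i'|\le\psi_i$ and (7),

$$|2\psi_i'\omega_i'h_i\dot b_i|\le2|h_ir_i|\le\omega_ih_i^2+\frac{r_i^2}{\omega_i},\qquad\psi_i\omega_i''\dot b_i^2\le\frac{r_i^2}{\omega_i}.$$

It follows that $J''(0)\le\sum_\beta P_\beta(\zeta_\beta)-\sum_jd_jh_j^2$. Minimality gives $J''(0)\ge0$, and (8) follows. $\square$

**Lemma 2.3.** *Let $R$ be a nonnegative quadratic form on $\mathbb R^A$, and let $p_j>0$ for $j\in A$. Then $R(u)\le\frac12\sum_jp_ju_j^2$ on a subspace of codimension at most $2\sum_jR(e_j)/p_j$.*

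*Proof.* Relative to the inner product with weights $p_j$, the trace of $R$ is $\sum_jR(e_j)/p_j$. The number of eigenvalues above $1/2$ is at most twice the trace. $\square$

*Proof of Theorem 2.1.* By (6) and Lemma 2.1, it suffices to show that $F$ is empty. Since $n$ is even and $\sum_i\sigma_i=0$, we have $|F|\ne1$. Suppose $|F|\ge2$.

For each barrier, apply Lemma 2.3 to $P$ with weights $\pi_j/\omega_j$. By Lemma 2.2(i) and (7), we have $P\le\frac12\|\cdot\|_*^2$ on a subspace of codimension at most

$$28\sum_{j\in A_\beta}b_j\omega_j\le28|F|\sqrt{\delta/c}.$$

Require the vector $r=T\zeta$, which is linear in $h$, to lie in this subspace. Over all barriers this imposes at most $56\Lambda|F|/\sqrt c=\frac7{16}|F|$ linear conditions on $h$. Under them,

$$P(r)\le\tfrac12\|T\zeta\|_*^2\le\tfrac14P(\zeta).$$

Since $\zeta=a+r$ and $\sqrt P$ is a seminorm, we obtain $P(\zeta)\le4P(a)$.

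Next consider $R(h)=4\sum_\beta P_\beta(a_\beta)$. Since $|a_i|\le3|h_i|$,

$$R(e_j)\le504\sum_{\beta:\,j\in A_\beta}\pi_{\beta j}b_{\beta j}\le504\,d_j/c.$$

By Lemma 2.3, at most $1008|F|/c<\frac1{16}|F|$ further conditions give $R(h)\le\frac12\sum_jd_jh_j^2$.

The remaining subspace has dimension greater than $|F|/2\ge1$. It therefore contains some $h\ne0$ with $\sum_ih_i=0$. For this $h$, (8) gives $\sum_jd_jh_j^2\le\frac12\sum_jd_jh_j^2$, a contradiction. $\square$

## 3 The Approximation Error

We now pass from one halving to an infinite sequence of points. Let $\nu$ be a Borel probability measure on $X$. Let $v$ be a Borel map from $X$ to a real separable Hilbert space, with $\|v(y)\|\le k$ for all $y$. In this section $\Sigma$ and $N(\lambda)$ are defined with $v(y)$ and $\nu$ in place of $K_y$ and $\rho_X$.

**Theorem 3.1.** *There is a sequence $(y_j)$ in $X$ such that the operators $\Sigma_m=\frac1m\sum_{j\le m}v(y_j)\otimes v(y_j)$ satisfy, for all $m\ge1$, $\lambda>0$ and $u$,*

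$$|\langle u,(\Sigma_m-\Sigma)u\rangle|\le C\Big(\sqrt{\frac{N(\lambda)}m}+\frac{N(\lambda)}m\Big)\langle u,(\Sigma+\lambda I)u\rangle,\tag{10}$$

$$\big|\,\|\Sigma_m^{1/2}u\|-\|\Sigma^{1/2}u\|\,\big|\le\frac{Ck\|u\|}{\sqrt m}.\tag{11}$$

We deduce this from a lemma in which the different scales need not be related.

**Lemma 3.1.** *For $l=0,1,\dots$ let $u_l$ be a Borel map from $X$ to a real separable Hilbert space $H_l$. Suppose that $\|u_l(y)\|^2\le2^l$ for all $y$, and that $\Gamma_l=\int u_l\otimes u_l\,d\nu\preceq I$. Then there is a sequence $(y_j)$ such that, for all $m$ and $l$,*

$$\Big\|\sum_{j\le m}u_l(y_j)\otimes u_l(y_j)-m\Gamma_l\Big\|\le C\big(\sqrt{2^lm}+2^l\big).\tag{12}$$

*Proof.* Fix $L\ge1$. For a finite list $D$ of points, let $\Gamma_l(D)$ be the average of $u_l\otimes u_l$ over $D$, and let $G_l(D)=\max\{1,\|\Gamma_l(D)\|\}$.

Draw a list $D_0$ of $n$ independent points from $\nu$, where $n\ge2^L$ is a power of two. We have $\mathbb E\|\Gamma_l(D_0)-\Gamma_l\|_{HS}^2\le4^l/n$. So for large $n$, with probability at least $1-1/L$,

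$$\|\Gamma_l(D_0)-\Gamma_l\|\le2^{-L}\qquad\text{for all }l\le L.\tag{13}$$

*Halving.* We split $D_0$ recursively into *blocks*. For a block $D$ of size $2^j$ with $j\ge1$, apply Theorem 2.1 to the families

$$\big(2^jG_l(D)\big)^{-1/2}u_l(y),\quad y\in D,\qquad l\le\min\{j-1,L\},$$

with $\delta_l=2^{(l-j)/2}G_l(D)^{-1/2}$. Then $\sum_l\sqrt{\delta_l}\le\sum_{i\ge1}2^{-i/4}<6$. We take the lexicographically first valid signing, so that the construction is measurable. With $C_0=3780$, both halves $D'$ satisfy

$$\|\Gamma_l(D')-\Gamma_l(D)\|\le C_0\sqrt{G_l(D)}\;2^{(l-j)/2}.\tag{14}$$

In particular $\sqrt{G_l(D')}\le\sqrt{G_l(D)}+\frac12C_02^{(l-j)/2}$.

Assume (13). Summing this last inequality over the ancestors of a block shows that $\sqrt{G_l}\le2C_0$ on all blocks of size at least $2^l$. Summing (14) in the same way gives, with $C_1=6C_0^2$,

$$\|\Gamma_l(D)-\Gamma_l\|\le C_12^{(l-j)/2}\qquad\text{if }|D|=2^j,\ l\le j\le L.\tag{15}$$

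*Ordering.* At each split, an independent fair coin decides which half comes first. This orders $D_0$ as $y_1,\dots,y_n$. Given $D_0$, each $y_j$ is a uniformly chosen member of it. Hence each $y_j$ has law $\nu$.

Let $m\le2^L$ and $l\le L$, and assume (13). The binary expansion of $m$ splits $(y_1,\dots,y_m)$ into blocks of distinct sizes. By (15), those of size at least $2^l$ contribute at most

$$C_1\sum_{2^j\le m}2^{(l+j)/2}\le4C_1\sqrt{2^lm}$$

to the left side of (12). The other points lie in a single block of size $2^l$. Their contribution is a difference of two positive operators, each of norm at most $(1+C_1)2^l$. Thus (12) holds for these $m$ and $l$, with a constant independent of $L$.

*Passing to the limit.* Extend the list by independent points of law $\nu$. Let $\Theta(y)=(y,u_0(y),u_1(y),\dots)$, a point of the Polish space $\mathcal P=X\times\prod_lH_l$. Let $\mu_L$ be the law of $(\Theta(y_j))_{j\ge1}$ on $\mathcal P^{\mathbb N}$.

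Every coordinate of every $\mu_L$ has law $\nu\circ\Theta^{-1}$. So the $\mu_L$ are tight, and a subsequence converges weakly to a measure $\mu$ with the same coordinate laws. Consequently, $\mu$-almost every point has the form $(\Theta(y_j))_{j\ge1}$.

For fixed $m$ and $l$, inequality (12) defines a closed subset of $\mathcal P^{\mathbb N}$ whose $\mu_L$-measure tends to one. Its $\mu$-measure is therefore one. Intersecting these countably many sets of full measure gives the sequence. $\square$

*Proof of (10).* The function $N$ is nonincreasing. Let $\lambda_l=\inf\{\lambda>0:N(\lambda)\le2^l\}$ and $u_l=(\Sigma+\lambda_lI)^{-1/2}v$.

If $\lambda_l=0$, then $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le N(\lambda)\le2^l$ for all $\lambda>0$. In that case $\Sigma$ has finite rank and every $v(y)$ lies in its range, and we take the inverse on that range.

In either case the maps $u_l$ satisfy the hypotheses of Lemma 3.1. Given $\lambda$, choose $l$ with $N(\lambda)\le2^l<2N(\lambda)$. Then $\lambda_l\le\lambda$. Testing (12) on the vector $(\Sigma+\lambda_lI)^{1/2}u$ gives (10). $\square$

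*Proof of (11).* Let $\|u\|=1$. Put $s=\|\Sigma^{1/2}u\|\le k$, $\hat s=\|\Sigma_m^{1/2}u\|$ and $\eta=k/\sqrt m$. We use (10) with $\lambda=\max\{s,\eta\}^2$, a value which depends on $u$. Since $N(\lambda)/m\le\eta^2/\lambda\le1$, we get

$$|\hat s^2-s^2|\le C\eta\max\{s,\eta\}.$$

If $s\ge\eta$, divide by $\hat s+s$. Otherwise use $|\hat s-s|^2\le|\hat s^2-s^2|$. $\square$

## 4 Proof of the Results

*Proof of Theorem 1.1.* The map $y\mapsto K_y\in L^2(\rho_X)$ is Borel, by Fubini's theorem and separability. Apply Theorem 3.1 to it with $\nu=\rho_X$.

The sets $\{L_K\varphi:\|\varphi\|\le1\}$ and $\{f_\alpha:m\|\alpha\|_2^2\le1\}$ are convex and weakly compact. Their support functions are $\|\Sigma^{1/2}u\|$ and $\|\Sigma_{\overline Y}^{1/2}u\|$. The distance from $f$ to such a set, with support function $h$, is attained and equals $\sup_{\|u\|\le1}(\langle f,u\rangle-h(u))$. Hence

$$d(\overline Y)=\sup_{\|u\|\le1}\big(\|\Sigma^{1/2}u\|-\|\Sigma_{\overline Y}^{1/2}u\|\big).\tag{16}$$

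Now (11) and homogeneity give (i). Exchanging the two sets gives (ii). $\square$

*Proof of Theorem 1.2.* Let $D(\varphi)$ be the expression minimized in $\mathcal K_V(\lambda)$. We may restrict the infimum to those $\varphi$ with $D(\varphi)\le D(0)$. For these, $\lambda\|\varphi\|^2\le D(\varphi)\le V(0)$.

Take $\alpha$ from Theorem 1.1(i). Both $|L_K\varphi|$ and $|f_\alpha|$ are bounded by $k\sqrt{V(0)/\lambda}$, and the penalty has not increased. Therefore

$$\mathcal K_V^{(\overline Y_m)}(\lambda)\le D(\varphi)+\frac{CkB_V(\lambda)}{\sqrt{\lambda m}}\sqrt{D(\varphi)}\le\Big(\sqrt{D(\varphi)}+\frac{CkB_V(\lambda)}{2\sqrt{\lambda m}}\Big)^2.$$

Taking the infimum gives one half of (3). The other half follows in the same way from Theorem 1.1(ii).

For the least square loss, the excess risk of $f$ is $\|f-f_\rho\|^2$. Solving the two quadratic problems gives

$$\mathcal K_{V_{ls}}(\lambda)=\lambda\langle f_\rho,(\Sigma+\lambda I)^{-1}f_\rho\rangle,\qquad\mathcal K_{V_{ls}}^{(\overline Y)}(\lambda)=\lambda\langle f_\rho,(\Sigma_{\overline Y}+\lambda I)^{-1}f_\rho\rangle.\tag{17}$$

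Since inversion reverses the operator order, (10) implies (4). $\square$

In the next two proofs, $\chi_0=1$ and $\chi_1,\chi_2,\dots$ are the Rademacher functions on $[0,1]$. They are orthonormal and take the values $\pm1$.

*Proof of Theorem 1.3.* (i) Divide $[0,1]$ into $2m$ equal cells, and put $K_y=\chi_0+\chi_a$ on the $a$-th cell. Let $S$ index the cells containing a centre, so that $|S|\le m$. Put

$$\tau=(\lambda m)^{-1/2}\le1,\qquad u=\chi_0-\tau\sum_{a\in S}\chi_a.$$

Then $\langle u,K_y\rangle$ equals $1-\tau$ on the cells in $S$ and $1$ on the others. Hence

$$\langle u,(\Sigma-\Sigma_{\overline Y})u\rangle\ge\frac\tau2,\qquad\langle u,(\Sigma_{\overline Y}+\lambda I)u\rangle\le1+\lambda(1+m\tau^2)\le3.$$

For $f=(\Sigma+\lambda I)u$, the Cauchy–Schwarz inequality now gives

$$\langle f,(\Sigma_{\overline Y}+\lambda I)^{-1}f\rangle\ge\frac{\langle f,u\rangle^2}{\langle u,(\Sigma_{\overline Y}+\lambda I)u\rangle}\ge\Big(1+\frac\tau6\Big)\langle f,(\Sigma+\lambda I)^{-1}f\rangle.$$

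The function $f$ is bounded and nonzero, so a positive multiple of it is a regression function. The claim follows from (17).

(ii) Put $K_0=0$, and $K_y=\chi_a$ on the cell $(\frac1{a+1},\frac1a]$, which has length $p_a=\frac1{a(a+1)}$. Let $n=\lceil2\sqrt{m/\log m}\,\rceil$. For $n\le a<2n$,

$$\frac1{4n^2}\le p_a\le\frac{\log m}{4m}.$$

For large $m$, each of these $n$ cells contains no centre with probability at least $m^{-1/3}$. These events are pairwise negatively correlated, and $nm^{-1/3}\to\infty$. By Chebyshev's inequality, one of them occurs with probability tending to one. For that cell, $u=\chi_a$ in (16) gives $d(\overline Y)\ge\frac1{2n}$, which is at least $\frac15\sqrt{(\log m)/m}$ for large $m$. $\square$

*Proof of Theorem 1.4.* Formula (16) remains valid when $k_2<\infty$. For $p=\infty$ the upper bound follows from (11). For $p<\infty$ we may assume $k_p>0$. Put

$$R=k_pm^{1/(2p+2)},\qquad g(y)=\max\{1,\|K_y\|^2/R^2\},\qquad Z=\int g\,d\rho_X.$$

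Then $1\le Z\le1+(k_p/R)^p=1+\theta$.

Apply Theorem 3.1 with $d\nu=Z^{-1}g\,d\rho_X$ and $v(y)=K_y/\sqrt{g(y)}$. We have $\|v\|\le R$ and $\int v\otimes v\,d\nu=\Sigma/Z$. Since $g\ge1$, the empirical operator of $v$ is at most $\Sigma_{\overline Y}$. So for $\|u\|\le1$, (11) gives

$$Z^{-1/2}\|\Sigma^{1/2}u\|\le\|\Sigma_{\overline Y}^{1/2}u\|+CR/\sqrt m.$$

As $\|\Sigma^{1/2}u\|\le k_p$ and $R/\sqrt m=k_p\theta$, formula (16) yields $d(\overline Y)\le Ck_p\theta$.

For the lower bound, let $\rho_X$ be Lebesgue measure on $[0,1]$ and let $n=\lceil\theta m\rceil\le2\theta m$. Divide $[0,\theta/2)$ into $n$ equal cells. Put $K_y=\theta^{-1/p}\chi_a$ on the $a$-th cell, and $K_y=\chi_0$ elsewhere. Then $k_p\le\sqrt{3/2}<5/4$. There are two cases.

- If the $a$-th cell contains no centre, then $u=\chi_a$ in (16) gives $d(\overline Y)^2\ge\theta^{-2/p}/(4m)=\theta^2/4$.
- If every cell contains a centre, then $u=\chi_0$ gives $d(\overline Y)\ge\sqrt{1-\theta/2}-\sqrt{1-\theta}\ge\theta/4$.

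In both cases $d(\overline Y)\ge k_p\theta/5$.

For a single $\varphi$ with $\|\varphi\|=1$ we use Maurey's argument. Draw the $y_j$ independently from $\frac12(1+\varphi^2)\,d\rho_X$, and put

$$\alpha_j=\frac{2\varphi(y_j)}{m(1+\varphi(y_j)^2)}.$$

Then $|\alpha_j|\le1/m$, so $m\|\alpha\|_2^2\le1$. Moreover $\mathbb Ef_\alpha=L_K\varphi$ and $\mathbb E\|f_\alpha-L_K\varphi\|^2\le2k_2^2/m$. Some realization therefore has the required properties. $\square$

**Corollary 4.1.** *Run scheme (1) with the centres $\overline Y_m$ of Theorem 1.2. For every $\rho$ with marginal $\rho_X$, every normalized loss $V$, every $\lambda>0$ and every $m$,*

$$\sqrt{\mathbb E\,\mathcal E_V(f_z)-\mathcal E_V^*}\le\sqrt{\mathcal K_V(\lambda)}+\frac{CkB_V(\lambda)}{\sqrt{\lambda m}}.\tag{18}$$

*In particular, if $V$ is the hinge loss, $f_c=L_K\varphi$ and $\lambda=k/\sqrt m$, then*

$$\mathbb E\,\Re(\mathrm{sgn}(f_z))-\Re(f_c)\le\frac{Ck(1+\|\varphi\|^2)}{\sqrt m}.\tag{19}$$

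*Proof.* We use the stability argument of [6]. Write $B=B_V(\lambda)$. In the variable $\sqrt m\,\alpha$, all solutions of (1) lie in the ball of radius $\sqrt{V(0)/\lambda}$, on which each loss term is $kB$-Lipschitz. By strong convexity, replacing one sample moves the solution by at most $kB/(\lambda m)$.

Hence the risk of $f_z$ exceeds its empirical risk by at most $k^2B^2/(\lambda m)$ in expectation. Comparing the empirical objective with its value at any fixed $\alpha$ gives

$$\mathbb E\,\mathcal E_V(f_z)-\mathcal E_V^*\le\mathcal K_V^{(\overline Y_m)}(\lambda)+\frac{k^2B^2}{\lambda m}.$$

Now (18) follows from (3). For the hinge loss we have $B=1$ and $\mathcal K_V(\lambda)\le\lambda\|\varphi\|^2$, and the excess misclassification error is at most the excess hinge risk [17]. This gives (19). $\square$

Corollary 4.1 of [16] states a confidence bound whose best order is $m^{-1/4}$, with centres depending on $f_c$. The better exponent in (19) is due to the standard stability argument. The new feature is that one deterministic sequence of centres serves all label distributions.

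The last corollary concerns sampling discretization, where the points are usually chosen for a single subspace [9, 12, 14].

**Corollary 4.2.** *Let $\phi_1,\phi_2,\dots$ be real orthonormal functions in $L^2(\nu)$ with $|\phi_i|\le A$. There is one sequence $(y_j)$ such that, whenever $m\ge A^2n$ and $f\in\mathrm{span}\{\phi_1,\dots,\phi_n\}$,*

$$\Big|\frac1m\sum_{j\le m}f(y_j)^2-\int f^2\,d\nu\Big|\le CA\sqrt{\frac nm}\int f^2\,d\nu.$$

*Proof.* Apply Lemma 3.1 to $u_l=(\phi_i)_{i\le2^l/A^2}$, and use (12) with the $l$ for which $A^2n\le2^l<2A^2n$. $\square$
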